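# A Cube-Root Law for Exclusive Batching with Known Output Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Exclusive batching (EB) pays a fixed cost for every prefill and leaves slots idle between prefills. We ask how much of this overhead a scheduler can remove if it knows the output lengths and may reorder requests within a window of $wN$ positions, where $N$ is the number of slots. We study a saturated server with linear iteration times as $N\to\infty$. Lengths are i.i.d., with mean $\mu$, finite variance, and a density of bounded variation.

Let $\gamma$ be the ratio of the fixed prefill and decode costs. As $\gamma\to0$, the best overhead per request is asymptotic to $\sqrt{2\gamma\mu}$ if requests stay in order or prefills are evenly spaced. Without these two restrictions, and for $\sqrt{\gamma/\mu}\ll w\ll1$, the optimum is asymptotic to $\frac32(\gamma^2\mu/w)^{1/3}$. The ordinary threshold rule attains it when the admission order is taken from a finite projective plane. For all bounded $w$ and small independent additive prediction errors with bounded rescaled density, we determine the optimum up to constant factors.

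## 1 Introduction

Under exclusive batching, an LLM server stops decoding whenever it admits new requests. The policy EB($k$) of Zhang et al. (2026) admits $k$ requests as soon as $k$ slots are idle. For a constant hazard rate, they show that the best threshold $\theta_0=k/N$ solves
$$\frac{\theta_0}{1-\theta_0}+\ln(1-\theta_0)=\frac{\gamma}{\mu}.$$
For long outputs this gives $\theta_0\sim\sqrt{2\gamma/\mu}$. Prefills and idleness together then cost about $\sqrt{2\gamma\mu}$ slot-iterations per request.

This policy does not use the length of any individual request. Lengths are sometimes fixed in advance, and they can often be predicted. What is that information worth? A scheduler could try to start each request at a prefill from which it will finish just before another prefill. With evenly spaced prefills this is useless, because a given request leaves the same gap wherever it starts.

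Uneven spacing changes the picture. Suppose lengths are integers, uniform modulo 7, and prefills occur at iterations $0,1,3$ modulo 7. The six ordered pairs of these times have differences $1,\dots,6$. Every request therefore has a start time from which it finishes exactly at a prefill. Each of the three times also releases, on average, as many slots as it fills. Three prefills do the work of seven. In general, $J$ prefills per period can fit about $J^2$ classes of lengths.

Under the assumptions of Section 3.1, we obtain the following results.

- **A sharp cube-root law.** With exact lengths and $\theta_0\ll w\ll1$, the optimal overhead is $(\frac32+o(1))(\gamma^2\mu/w)^{1/3}$. The lower bound covers schedulers that see the entire future. For $w\ll\theta_0$, exact lengths give no leading-order gain (Theorem 3.2).
- **A policy that keeps the threshold trigger.** In the cube-root regime, EB($k$) with $k/N\sim(\theta_0^2w/2)^{1/3}$ attains the optimum after a permutation of the queue.
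- **The cost of prediction error.** For bounded $w$ and small additive errors of width $\sigma$, we give matching bounds up to constants. The errors contribute a term $(\gamma^2\mu\sigma/w)^{1/4}$ (Theorem 3.3).

## 2 Related Work

**Exclusive batching.** Our timing model and the policy EB($k$) come from Zhang et al. (2026), the closest earlier work. They optimize the switching threshold with no choice of order. Pang et al. (2025) formulate ordering and switching jointly as a mixed-integer program and develop heuristics for it. We are not aware of an earlier asymptotically tight result for the joint problem.

**Length-aware scheduling.** Multi-bin batching (Guldogan et al., 2024) groups requests of similar length into static batches. For uniform lengths, its idle time is inversely proportional to the number of bins. Our batches instead mix very different lengths, which finish at different future prefills. Jaillet et al. (2025) and Wang et al. (2025) use lengths to reduce latency under a KV-cache constraint. Christou et al. (2026) study lookahead on arrivals in request-level batching.

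**Maintenance and difference sets.** Threshold rules and square-root trade-offs are classical in inspection and group repair (Barlow et al., 1963; Assaf and Shanthikumar, 1987). We use the difference sets of Singer (1938). Covering many differences with few points is also the idea behind wake-up schedules based on difference sets (Zheng et al., 2003) or coprime periods (Dutta and Culler, 2008), and behind coprime sensor arrays (Vaidyanathan and Pal, 2011). We borrow both patterns. Batching adds a conservation requirement: each prefill must receive as many free slots as it fills.

## 3 Scheduling Model for Length-Aware Exclusive Batching

### 3.1 Problem Formulation

**System Model.** There are $N$ slots and a backlog of requests $1,\dots,n$. Time is measured on the decode clock, which stops during prefills. A prefill admits any number of requests into idle slots. Request $j$, admitted at time $s_j$, holds its slot until $e_j=s_j+O_j$. Lengths are real-valued, and slots are the only capacity constraint. Reordering is limited by a window $W=\lceil wN\rceil$:
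$$s_i\le s_j\qquad\text{whenever } j\ge i+W.$$

**Length Model.** We write $O_j=X_j+Z_j$. The predictions $X_j>0$ are i.i.d. with mean $\mu$, finite variance, and a known density $f$ of total variation $V<\infty$ on $\mathbb R$. Exponential, linear-hazard, uniform and lognormal laws qualify, as do Gamma laws of shape at least one.

The errors $Z_j\in[0,\sigma]$ are i.i.d. and independent of the predictions. If $\sigma>0$, they have density at most $C_Z/\sigma$. The case $\sigma=0$ means exact lengths. Put $\mu_O=\mathbb EO$.

A policy may randomize, knows all the $X_j$ in advance, and learns $Z_j$ after admitting request $j$. The policies we construct need only the next $W$ predictions and the number of idle slots.

**Timing Model.** A prefill takes $\alpha_p$ plus $\beta_p$ per input token. A decode iteration takes $\alpha_d$ plus $\beta_d$ per busy slot. Put $\gamma=\alpha_p/\alpha_d$. For a schedule with $K$ prefills that ends at decode time $T$, define
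$$q=\frac{NK}{n},\qquad \iota=\frac{NT-\sum_jO_j}{n},\qquad \hat h=\gamma q+\iota .$$
Here $\iota$ is the idle slot time per request, and $q\ge1$. With mean input length $\mu_L$, the expected wall-clock time per request is
$$\frac{\alpha_d(\mu_O+\mathbb E\hat h)}{N}+\beta_p\mu_L+\beta_d\mu_O .$$

**Optimization Problem.** Maximizing throughput therefore means minimizing the *overhead* $\mathbb E\hat h$. Let $H$ denote its infimum over policies as $n\to\infty$ and then $N\to\infty$. Every bound on $H$ below holds for both the upper and the lower limits. Sending $\gamma\to0$ with $f$ fixed is equivalent to stretching the lengths on fixed hardware.

### 3.2 Optimal Overhead with Exact Lengths

For $\tau>0$, the density $\sum_if(y+i\tau)$ of $X\bmod\tau$ is within $V$ of $1/\tau$. Hence the rounding loss $\phi(\tau)=\mathbb E(\tau\lceil X/\tau\rceil-X)$ satisfies
$$\frac1{2(1/\tau+V)}\le\phi(\tau)\le\frac\tau2+\frac{V\tau^2}{2}.\tag{1}$$

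**Proposition 3.1 (Evenly Spaced Prefills).** *Let $\sigma=0$ and fix $\tau>0$. If prefills occur at $0,\tau,2\tau,\dots$, the limiting overhead is at least $\sqrt{2\gamma\mu}-\gamma\mu V$, for every window and every admission order.*

*Proof.* A request that is not last in its slot blocks that slot for at least $\lceil O_j/\tau\rceil$ periods. The last requests contribute $o(n)$ in total. So the overhead is at least $(\gamma+\tau)\mathbb E\lceil O/\tau\rceil-\mu\ge\gamma\mu/\tau+\phi(\tau)$. Apply (1) and the AM–GM inequality. ∎

**Theorem 3.2 (Cube-Root Law).** *Let $\sigma=0$, fix $f$, and let $\gamma\to0$ and $w=w(\gamma)\to0$.*

*(a) If $w/\sqrt\gamma\to0$, then $H=(1+o(1))\sqrt{2\gamma\mu}$. This is attained by EB($k$) in arrival order, with $k/N\sim\sqrt{2\gamma/\mu}$.*

*(b) If $w/\sqrt\gamma\to\infty$, then*
$$H=\Big(\frac32+o(1)\Big)\Big(\frac{\gamma^2\mu}{w}\Big)^{1/3}.$$
*This is attained by EB($k$) with $k/N\sim(\gamma w/\mu)^{1/3}$, after permuting requests within consecutive groups of at most $W$.*

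(Proof in Appendices B and C.)

Let $k_0=\theta_0N$ be the usual threshold. In regime (b), reordering multiplies the overhead by about $0.945\,(k_0/W)^{1/3}$. It pays off once the window holds many ordinary prefill batches, and an eightfold larger window halves the overhead. The policy spends two thirds of its overhead on prefills, compared with one half in regime (a).

### 3.3 Extension to Predicted Lengths

The next result also covers windows comparable to the batch size.

**Theorem 3.3 (Window and Prediction Error).** *Fix $f$, $C_Z$ and $w_0$. There are $c,C,\sigma_0>0$ such that, for all $0<\gamma\le\mu$, $0<w\le w_0$ and $0\le\sigma\le\sigma_0\mu$,*
$$c\,\mathcal H\le H\le C\,\mathcal H,\qquad 
\mathcal H=\min\Big\{\sqrt{\gamma\mu},\ \Big(\frac{\gamma^2\mu}{w}\Big)^{1/3}+\Big(\frac{\gamma^2\mu\sigma}{w}\Big)^{1/4}\Big\}.$$

(Proof in Appendices D and E.)

Errors of order $(\gamma^2\mu/w)^{1/3}$ cost only a constant factor. Within the range of the theorem, predictions reduce the overhead by an unbounded factor exactly when $w\gg\sqrt{\gamma/\mu}$ and $\sigma\ll w\mu$. The quantity $w\mu$ is roughly the time needed to admit one window. A predictor can thus be useful even when its error spans many ordinary decode phases.

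### 3.4 Admission Algorithm

All our policies come from one construction. A *plan* consists of a period $P$, a finite set of *marks* $M\subset[0,P)$, a random label $s\in M$, and an integrable slack $r\ge0$. The variables $s,r$ are defined jointly with $X,Z$. We require that $Z$ be independent of $(X,s)$, and that
$$(s+O+r)\bmod P\ \text{ has the same law as } s.\tag{2}$$
Condition (2) is the conservation of slots at each mark. Put $\mu_r=\mu_O+\mathbb Er$ and fix $\varepsilon\in(0,1)$.

**Algorithm 1.**

1. Let $m$ be the largest multiple of $|M|$ not exceeding $(1-\varepsilon)NP/\mu_r$. Split the queue into consecutive groups of $m$ requests.
2. Draw a label for each request from the law of $s$ given $X=X_j$. Sort each group by label, breaking ties by arrival order.
3. Cut each sorted group into cohorts, one for each $t\in M$ in increasing order. Their sizes are fixed roundings of $m\Pr(s=t)$ that sum to $m$.
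4. Admit the cohorts in order, each as soon as enough slots are idle.

If $s$ is uniform on $M$, step 4 is exactly EB($m/|M|$).

**Proposition 3.4 (Cost of a Plan).** *Suppose $P\le\mu/2$, and either $P\le w\mu$ or $|M|=1$. Then Algorithm 1 respects the window. As $\varepsilon\to0$, its limiting overhead is at most*
$$\mathbb Er+\gamma|M|\mu_r/P.\tag{3}$$

(Proof in Appendix A.)

## 4 Conclusion

In this model, length information pays off through reordering and uneven prefill spacing together. With exact lengths and $\sqrt{\gamma/\mu}\ll w\ll1$, Singer difference sets give the optimal leading constant and need no change to the threshold trigger.

The results concern the overhead, which is a vanishing share of total time as $\gamma/\mu\to0$. They are asymptotic, and we report no GPU measurements. We leave open the sharp constants for $w\asymp1$ and $w\asymp\sqrt{\gamma/\mu}$, the case $w\gg1$, and the effect of a token-level memory constraint.

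## References

- Assaf, D. and Shanthikumar, J. G. Optimal group maintenance policies with continuous and periodic inspections. *Management Science* 33, 1987.
- Barlow, R. E., Hunter, L. C., and Proschan, F. Optimum checking procedures. *J. SIAM* 11, 1963.
- Christou, D., Chen, J., Sharma, N., Akella, A., Chawla, S., and Shakkottai, S. Online batching with lookahead: Adversarial limits and stochastic gains. arXiv:2610.16013, 2026.
- Dutta, P. and Culler, D. Practical asynchronous neighbor discovery and rendezvous for mobile sensing applications. *SenSys*, 2008.
- Guldogan, O., Kunde, J., Lee, K., and Pedarsani, R. Multi-bin batching for increasing LLM inference throughput. arXiv:2412.04504, 2024.
- Jaillet, P., Jiang, J., Mellou, K., Molinaro, M., Podimata, C., and Zhou, Z. Online scheduling for LLM inference with KV cache constraints. arXiv:2502.07115, 2025.
- Pang, B., Li, K., She, R., and Wang, F. Hybrid offline-online scheduling method for large language model inference optimization. arXiv:2502.15763, 2025.
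- Singer, J. A theorem in finite projective geometry and some applications to number theory. *Trans. AMS* 43, 1938.
- Vaidyanathan, P. P. and Pal, P. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Processing* 59, 2011.
- Wang, M., Ye, Y., and Zhou, Z. LLM serving optimization with variable prefill and decode lengths. arXiv:2508.06133, 2025.
- Wiener, N. Tauberian theorems. *Annals of Mathematics* 33, 1932.
- Zhang, W., Nie, Y., Pang, B., Ma, G., and Wu, S. Threshold-based exclusive batching for LLM inference. arXiv:2606.00516, 2026.
- Zheng, R., Hou, J. C., and Sha, L. Asynchronous wakeup for ad hoc networks. *MobiHoc*, 2003.

---

*In the appendices, lengths, $\gamma$ and $\sigma$ are rescaled so that $\mu=1$.*

## A Proof of Proposition 3.4: Cost of a Plan

We have $m\le N/2$. If $P\le w$, then $m\le W$. If $|M|=1$, no reordering occurs. In both cases the window is respected. We pad the last group with dummy requests.

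**Planned occupancy.** Give cohort $t$ of group $g$ the planned time $gP+t$. Imagine that every cohort starts at its planned time, ignoring capacity. Add fictitious groups at negative indices. This only increases occupancy, and it makes the occupancy's law periodic.

Fix a planned time $u$. The number of integers $g$ with $gP+s\le u<gP+s+O+r$ is
$$\Big\lfloor\frac{u-s}P\Big\rfloor-\Big\lfloor\frac{u-s-O-r}P\Big\rfloor .$$
By (2), the two fractional parts have the same law, so this number has mean $\mu_r/P$.

If every request started at its own label, the occupancy at $u$ would be a sum of $m$ i.i.d. variables, one for each position in a group. Each has mean at most $\mu_r/P$. This occupancy is therefore at most $(1-\varepsilon/2)N$ with probability tending to one.

By the law of large numbers, the expected number of requests in a group whose cohort differs from their label is $o(m)$. The expected number of such requests running at $u$ is at most
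$$\sum_{i\ge0}\min\{o(m),\ m\Pr(O>(i-1)P)\}=o(m),$$
by dominated convergence. Let $E_u$ be the event that the planned occupancy at $u$, including the new cohort, exceeds $N$. Then $\Pr(E_u)\to0$, uniformly in $u$.

**Delays.** Let $R_u$ be the total remaining length of the requests planned to be running at $u$. It is bounded by a sum of $m$ independent copies of $\sum_{i\ge0}(O^{(i)}-(i-1)_+P)_+$, where the $O^{(i)}$ are independent copies of $O$. This variable is integrable because $\mathbb EO^2<\infty$. So $R_u/N$ is uniformly integrable, and
$$\delta_u=(2R_u/N)\mathbf 1_{E_u}$$
has mean $o(1)$ as $N\to\infty$.

We claim that the cohort planned for $u$ is admitted by time $u+\sum_{u'\le u}\delta_{u'}$, with the sum over actual cohorts. By induction, an earlier request still running at that time has planned remaining length greater than $\delta_u$ at $u$. Off $E_u$, these requests leave room for the new cohort. On $E_u$, there are at most $R_u/\delta_u=N/2$ of them, which again leaves room.

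It follows that $K\le|M|\lceil n/m\rceil$ and
$$\mathbb ET\le\lceil n/m\rceil(P+o(1))+\mathbb E\max_jO_j.$$
The last term is $o(n)$. The limiting overhead is thus at most $(\gamma|M|+P)\mu_r/((1-\varepsilon)P)-\mu_O$, which tends to (3). ∎

## B Proof of Theorem 3.2: Upper Bounds

For (a), take one mark and $P=\sqrt{2\gamma}$, and let $r$ round $O$ up to a multiple of $P$. Equations (1) and (3) give the bound.

For (b), we use Singer's theorem. For a prime $p$, put $v=p^2+p+1$. Then there is a set $D\subset\mathbb Z_v$ of size $J=p+1$ such that every nonzero residue equals $t'-t$ for exactly one pair $(t,t')\in D^2$.

Lengths are not exactly uniform modulo the period, so this pairing need not satisfy (2). We repair it by padding a vanishing fraction of the requests.

### B.1 Balancing the Marks

**Lemma B.1.** *Fix $c,C>0$ and let $p$ be sufficiently large. Let $x$ be an integer random variable whose law $\nu$ modulo $v$ satisfies*
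$$\min_y\nu(y)\ge c/v,\qquad\sum_y|\nu(y+1)-\nu(y)|\le C/v .$$
*Then there are random variables $d\in\{0,\dots,199\}$ and $t,t'\in D$ such that $t'-t\equiv x+d$, each of $t,t'$ is uniform on $D$, and $\Pr(d\ne0)=O(p^{-1/2}\log p)$.*

*Proof.* Let $\Pi$ subtract the mean from a function on $D$. For $g:\mathbb Z_v\to\mathbb R$, define the pair of zero-sum functions
$$\Phi g=\Big(\Pi\Big[t\mapsto\sum_{u\in D}g(u-t)\Big],\ \Pi\Big[t\mapsto\sum_{u\in D}g(t-u)\Big]\Big).$$
It suffices to arrange $\Phi\nu'=0$, where $\nu'$ is the law of $x+d$ modulo $v$. Indeed, take the unique pair with difference $x+d$, or a uniform $t=t'$ if $x+d\equiv0$. Both marginals are then constant.

**Step 1: The initial imbalance.** For $0<|\xi|\le v/2$, the difference property gives $|\widehat{\mathbf 1_D}(\xi)|=\sqrt p$. Summation by parts gives $|\hat\nu(\xi)|\le C/(4|\xi|)$. By Fourier inversion, $e=-\Phi\nu$ satisfies
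$$\|e\|_\infty=O(p^{-3/2}\log p).\tag{4}$$

**Step 2: An invertible correction operator.** On zero-sum pairs $z=(a,b)$, the adjoint of $\Phi$ is
$$\Phi^*z(y)=\sum_{t\in D}a(t)\mathbf 1_D(t+y)+\sum_{t\in D}b(t)\mathbf 1_D(t-y).$$
Each sum has a single term when $y\neq0$ and vanishes when $y=0$. So $\|\Phi^*z\|_\infty\le2\|z\|_\infty$.

Let $\varrho=\mathbf 1_D*\mathbf 1_D$. Since differences are unique, $\varrho\le2$, and $\varrho(t+u)=2-\mathbf 1_{t=u}$ for $t,u\in D$. Let $\kappa$ be a symmetric probability kernel on $\mathbb Z_v$, acting by convolution. Counting differences and sums shows that the first component of $\Phi\kappa\Phi^*z$ is
$$\Pi\Big[t\mapsto p\sum_{u\in D}\kappa(t-u)a(u)+\sum_{u\in D}(\kappa*\varrho)(t+u)\,b(u)\Big].\tag{5}$$
The second component has $a$ and $b$ exchanged. Taking $\kappa$ to be the point mass at zero gives $\Phi\Phi^*z=(pa-b,\ pb-a)$.

Now take the Fejér kernel $\kappa(y)=(100-|y|)_+/100^2$, which is positive semidefinite. Any 199 consecutive residues contain at most 20 points of $D$, because their positive differences are distinct and $\binom{21}2>198$. Hence $\sum_{u\in D}\kappa(t-u)\le1/5$.

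Write $\Phi^*z=g_1+g_2$ for the two sums above. Then
$$\langle z,\Phi\kappa\Phi^*z\rangle\le2\langle g_1,\kappa g_1\rangle+2\langle g_2,\kappa g_2\rangle\le\tfrac{2p}5\|z\|_2^2 .$$
So every eigenvalue of $G=\Phi(I-\kappa)\Phi^*$ on zero-sum pairs is at least $p-1-2p/5\ge p/2$.

**Step 3: A pointwise bound.** Solve $Gz=e$. The eigenvalue bound gives
$$\|z\|_1\le\sqrt{2J}\,\|z\|_2\le(4J/p)\|e\|_\infty\le5\|e\|_\infty .$$
The map $\Pi$ at most doubles the sup norm. By (5), the first component of $Gz=e$ therefore yields
$$p\|a\|_\infty\le\|e\|_\infty+\tfrac{2p}5\|a\|_\infty+5\|b\|_1 .$$
The same holds with $a$ and $b$ exchanged. By (4), $g=\Phi^*z$ satisfies $\beta:=\|g\|_\infty=O(p^{-5/2}\log p)$. Moreover, $\nu'=\nu+g-\kappa*g$ has $\Phi\nu'=0$.

**Step 4: Realizing the correction.** For large $p$ we have $2\beta\le c/v$. So $\nu$ contains a uniform component with mass $2\beta$ at every residue. Set $d=0$ outside this component.

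Shift the component by 100, which leaves it uniform. Then, for all $y,y'$, move mass $\kappa(y-y')(g(y')+\beta)$ from $y$ to $y'$. At most $2\beta$ leaves each residue, and the net change is $g-\kappa*g$. The total displacement $d$ lies in $\{1,\dots,199\}$. The component has mass $2\beta v=O(p^{-1/2}\log p)$. ∎

### B.2 The Singer Plan

Ratios of consecutive primes tend to one, so we may choose $J=p+1\sim(w^2/\gamma)^{1/3}\to\infty$. Put $P=w$, $A=P/v$ and $x=\lceil X/A\rceil$.

Since $f$ has bounded variation, it is at least some $c_f>0$ on an interval of some length $\Lambda>0$. For $P\le\min\{\Lambda,1\}$,
$$\nu(y)\ge c_fA\lfloor\Lambda/P\rfloor\ge\frac{c_f\Lambda}{2v},\qquad\sum_y|\nu(y+1)-\nu(y)|\le AV\le\frac Vv .$$
Apply Lemma B.1 and set $M=AD$, $s=At$ and $r=A(x+d)-X$. Then $s+X+r\equiv At'\pmod P$, so (2) holds with $s$ uniform.

By (1) and the lemma, $\mathbb Er=(\frac12+o(1))A$. The cost (3) is therefore
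$$(1+o(1))\Big(\frac w{2J^2}+\frac{\gamma J}w\Big)=\Big(\frac32+o(1)\Big)\Big(\frac{\gamma^2}w\Big)^{1/3}.$$
With $\varepsilon\to0$ sufficiently fast, Algorithm 1 attains this cost and has $k/N\sim w/J\sim(\gamma w)^{1/3}$. ∎

## C Proof of Theorem 3.2: Lower Bounds

### C.1 Notation

The following notation is also used in Appendix E.

Count $T$ as one extra prefill, which changes $q$ by $N/n\to0$. Let $\mathcal T$ be the set of prefill times. Let $r_j$ be the time from $e_j$ to the next start in the same slot, or to $T$ if there is none. Then
$$e_j+r_j\in\mathcal T,\qquad \sum_jr_j\le n\iota .$$

We split the queue into $B$ consecutive blocks of equal size, proportional to $N$. Discarding an incomplete last block does not affect the limits. Let $a_b$ be the earliest start in block $b$ or any later block, with $a_b=T$ for $b>B$. The sequence $a_b$ is nondecreasing.

Let $\Delta_b$ be the largest discrepancy, over intervals, between the law of $O$ and its empirical law in block $b$. Bars denote averages over blocks. Until the last paragraph of this appendix, $o(1)$ denotes convergence in probability as $n\to\infty$ and then $N\to\infty$. The Glivenko–Cantelli theorem gives $\bar\Delta=o(1)$. All errors in this appendix are uniform over schedules.

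### C.2 Setup

Fix $\varepsilon\in(0,1/10)$. Choose $\lambda$ small and $R_0$ large so that
$$\varphi(x)=\mathbf 1_{[0,R_0]}(x)\inf_{[x,x+\lambda]}f$$
has integral at least $1-\varepsilon$. Consider $w\le\delta$ and any schedule with $\iota\le\delta$, where $\delta<1/2$ is sufficiently small in terms of $\varepsilon$ and $f$.

Use blocks of size $m=\lceil\varepsilon W\rceil$, and put $\ell=\lceil W/m\rceil+1$. The window constraint forces all of block $b$ to start in $[a_b,a_{b+\ell}]$. Let $d_b$ be the length of this interval, and let $J_b\ge1$ be the number of points of $\mathcal T$ in it.

Each point lies in at most $\ell$ of the intervals $(a_b,a_{b+\ell}]$. Also, $\ell m\le(1+3\varepsilon)wN$ for large $N$, and $NT/n=1+\iota+o(1)$. With probability tending to one, it follows that
$$\bar d\le3w,\qquad\bar J\le1+(1+3\varepsilon)wq.\tag{6}$$

### C.3 Completions Are Spread Evenly

We first rule out any gain from concentrating completions in a small part of the time axis. Put
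$$\psi=\frac1B\sum_bf(\cdot-a_b),\qquad u=\frac1T\mathbf 1_{[0,T]}.$$
We claim that, with probability tending to one,
$$\|\psi-u\|_1\le3\varepsilon.\tag{7}$$

Let $S(x)=\mathbf 1_{x\ge0}\Pr(O>x)$. The scaled occupancy $n^{-1}\sum_j\mathbf 1_{[s_j,e_j)}$ is at $L^1$ distance $\iota$ from $(N/n)\mathbf 1_{[0,T]}$. It is thus within $2\iota+o(1)$ of $u$.

Moving each start back to its block's $a_b$ changes this function by at most $2\bar d$. Replacing each block's empirical survival function by $S$ changes it by $o(1)$, since the expected error is at most $\int\min\{2S,m^{-1/2}\}$. Hence
$$\Big\|\frac1B\sum_bS(\cdot-a_b)-u\Big\|_1\le8\delta+o(1).$$

Wiener's theorem states that the translates of an integrable function span a dense subspace of $L^1(\mathbb R)$ if its Fourier transform has no real zero. Here $\hat S(0)=1$. For $\xi\ne0$ we have $\hat S(\xi)=(1-\hat f(\xi))/(i\xi)\ne0$, because $f$ is a density.

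So some finite real combination $\sum_ic_iS(\cdot-x_i)$ is within $\varepsilon$ of $f$. Integrating gives $|\sum_ic_i-1|\le\varepsilon$. Therefore
$$\|\psi-u\|_1\le2\varepsilon+\sum_i|c_i|\big(8\delta+2|x_i|/T+o(1)\big).$$
Since $T\ge\sum_jO_j/N\to\infty$, this proves (7) for small $\delta$.

### C.4 Counting the Lengths That Fit

Call block $b$ *good* if $d_b\le\varepsilon\lambda$. By (6), for small $\delta$ at most an $\varepsilon$ fraction of the blocks are not good. Put
$$Q(y)=\big|\mathcal T\cap[y,y+(1+2\varepsilon)\lambda)\big|+1/\varepsilon .$$

Fix a good block $b$, a point $y\in[a_b,a_b+R_0]$, and $0\le r\le\varepsilon\lambda$. Consider the requests of the block with $a_b+O_j\in[y,y+\lambda)$.

If such a request has $r_j\le r$, then $t'=e_j+r_j$ lies in $\mathcal T\cap[y,y+(1+2\varepsilon)\lambda)$. Its length lies in $[t'-s_j-r,\ t'-s_j]$. There are at most $J_bQ(y)-1$ intervals of this form.

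Removing them from $[y-a_b,y-a_b+\lambda)$ leaves at most $J_bQ(y)$ intervals, of total length at least $\lambda-J_bQ(y)r$. So the fraction of the block with $a_b+O_j\in[y,y+\lambda)$ and $r_j>r$ is at least
$$\varphi(y-a_b)\big(\lambda-J_bQ(y)r\big)-J_bQ(y)\Delta_b .$$

Integrate over $0\le r\le\lambda/(J_bQ(y))$, a range contained in $[0,\varepsilon\lambda]$. Then integrate over $y$. Each request is counted for a set of $y$ of measure at most $\lambda$, so
$$\frac1m\sum_{j\in b}r_j\ \ge\ \frac\lambda2\int\frac{\varphi(y-a_b)}{J_bQ(y)}\,dy-R_0\Delta_b .\tag{8}$$

### C.5 Averaging over Blocks

Define the measure
$$\pi(b,dy)=B^{-1}\mathbf 1_{b\text{ good}}\ \varphi(y-a_b)\min\{1,u(y)/\psi(y)\}\,dy ,$$
taken to be zero where $\psi=0$. By (7), its mass is at least $1-5\varepsilon$. Its two marginals are bounded by $1/B$ and by $u$.

Put $z=q+1/(\varepsilon\lambda)$. Equation (6) and the bound $K/T\le(1+o(1))q$ give
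$$\int J_b\,d\pi\le(1+3\varepsilon)(1+wz),\qquad\int Q\,d\pi\le(1+3\varepsilon)\lambda z .$$
By Hölder's inequality,
$$\int\frac{d\pi}{J_bQ}\int J_b\,d\pi\int Q\,d\pi\ge(1-5\varepsilon)^3.$$
Averaging (8) now yields
$$\iota\ge\frac{c_\varepsilon}{2z(1+wz)}-o(1),\qquad c_\varepsilon=\frac{(1-5\varepsilon)^3}{(1+3\varepsilon)^2}.$$
Schedules with $\iota>\delta$ have $\hat h>\delta$, and $\hat h\ge0$ always. Thus
$$H\ge\min\Big\{\delta,\ c_\varepsilon\Gamma-\frac\gamma{\varepsilon\lambda}\Big\},\qquad\Gamma=\min_{z>0}\Big[\gamma z+\frac1{2z(1+wz)}\Big].$$

Finally, let $\gamma,w\to0$. Then $\Gamma\le\sqrt{2\gamma}\to0$ and $\Gamma/\gamma\to\infty$. Since $\varepsilon$ is arbitrary, $H\ge(1-o(1))\Gamma$.

- In case (a), the minimizer has $z\le\sqrt{2/\gamma}$. So $wz\to0$ and $\Gamma\sim\sqrt{2\gamma}$.
- In case (b), $\Gamma\le\min_z[\gamma z+1/(2wz^2)]=\frac32(\gamma^2/w)^{1/3}$. The minimizer defining $\Gamma$ has $wz(1+wz)\ge w/(2\Gamma)\to\infty$. So $wz\to\infty$, and this bound on $\Gamma$ is asymptotically exact. ∎

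## D Proof of Theorem 3.3: Upper Bound

Take $\sigma_0\le1$. The one-mark plan with $P=\sqrt\gamma/2$ gives $H=O(\sqrt\gamma)$. It remains to show
$$H=O\big((\gamma^2A_0/w)^{1/4}\big),\qquad A_0=\sigma+(\gamma^2/w)^{1/3}.$$

Put $P=w\min\{1,1/(2w_0)\}$. If $A_0>P/2$, the one-mark bound suffices. Otherwise let $J\ge1$ be the largest integer with $J(J+1)\le P/A_0$. Set
$$v=J(J+1),\qquad A=P/v\in[A_0,3A_0],\qquad R=\Big\lceil\sqrt{Aw/(\gamma J)}\Big\rceil,\qquad\delta=A/R .$$
The plan uses two coprime grids, with each grid point widened into a cluster of marks spaced $\delta$ apart.

**Splitting the length distribution.** Let $U$ be uniform on $[0,A)$ and independent of $Z$. Put $Y'=\delta\lceil(U+Z)/\delta\rceil\in[0,2A]$, and let $Y$ be an independent copy of $Y'$. Independently, let $U_1$ and $U_2$ be uniform on $\{0,\dots,J-1\}$ and $\{0,\dots,J\}$. Give an independent integer $I$ the weights
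$$\pi(i)=A\inf_{[(i-2)A,\ (i+2J)A]}f .$$
Summing the oscillations of $f$ over these intervals shows that the total weight is $1-\eta$, with $0\le\eta\le(2J+2)AV$.

Put $x=I+U_1+U_2$. Conditionally on $U_1,U_2,Y$, the variable $xA+U-Y$ has sub-density $\pi(i)/A$ at a point $y$, for an index $i$ with $y\in[(i-2)A,(i+2J)A]$. This is at most $f(y)$.

We may therefore generate $X$ as a mixture. With probability $1-\eta$ the request is *regular*, and $X=xA+U-Y$. Otherwise $X$ is drawn from the remaining density.

**Regular requests.** By the Chinese remainder theorem, $x\equiv b-a\pmod v$ for unique $a\in J\mathbb Z_v$ and $b\in(J+1)\mathbb Z_v$. Since $x$ is uniform modulo $J$ and modulo $J+1$, each of $a,b$ is uniform on its subgroup.

Use a fair coin to set $(t,t')=(a,b)$ or $(-b,-a)$. Then $t'-t\equiv x$, the variables $t,t'$ have the same law, and $(t,t')$ is independent of $(U,Y,Z)$. Put
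$$s=(tA+Y)\bmod P,\qquad r=Y'-U-Z\in[0,\delta).$$
Then $Z$ is independent of $(X,s)$. Also $s+O+r\equiv t'A+Y'$, which modulo $P$ has the law of $s$.

**Other requests.** Choose $s$ independently and uniformly among $JR$ evenly spaced marks. Let $r$ round $O$ up to a multiple of $P/(JR)$. Condition (2) holds for these requests as well.

**Cost.** We have $|M|\le(2J+1)(2R+1)+JR=O(JR)$ and $\mathbb Er\le\delta+\eta P/(JR)=O(A/R)$. Since $J\asymp\sqrt{w/A}$, the cost (3) is
$$O\Big(\frac AR+\frac{\gamma JR}w\Big)=O\Big(\Big(\frac{\gamma^2A}w\Big)^{1/4}+\frac\gamma{\sqrt{wA}}\Big).$$
The second term is at most the first, because $A^3\ge\gamma^2/w$. ∎

## E Proof of Theorem 3.3: Lower Bound

Use the notation of Appendix C.1, with blocks of size $W$.

**Lemma E.1.** *Partition time into half-open cells of length $\rho$. Let $\mathcal G$ be any set of $gn/N$ cells. If at least $n/2$ requests both start and end in cells of $\mathcal G$, then*
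$$(1+16gW/N)(1+8g)(2\rho V+\bar\Delta)\ge1/4 .$$

*Proof.* A request in block $b$ starts in $[a_b,a_{b+2}]$. So each time lies in at most $2W$ of the intervals $(a_b,s_j]$. It also lies in at most $N$ of the intervals $(s_j,e_j]$. On average over $j$, these two intervals contain at most $2gW/N$ and $g$ left endpoints of cells of $\mathcal G$, respectively.

By Markov's inequality, at least $n/4$ of the given requests have both of the following properties:

- They start in one of the first $1+16gW/N$ cells of $\mathcal G$ that meet $[a_b,\infty)$.
- They end in that cell or in one of the next $8g$ cells of $\mathcal G$.

Within each block, their lengths lie in at most $(1+16gW/N)(1+8g)$ intervals of length $2\rho$. The density of $O$ is at most $V$. So each interval holds at most a fraction $2\rho V+\Delta_b$ of the block. ∎

Suppose that $\mathbb E\hat h\le h/2$ along some sequence of policies and system sizes, for a fixed $h$. We must show $h\ge c\,\mathcal H$, so we may assume $h\le1$. With probability at least $1/2-o(1)$,
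$$q\le h/\gamma,\qquad\iota\le h,\qquad T\le4n/N .$$
We apply the estimates below on this event.

**Two scales.** Partition time into fine cells of length $\ell=100h$. Group them into coarse cells of length $\rho=\ell(1+\lfloor\sigma/\ell\rfloor)$, so that
$$\max\{\sigma,\ell\}\le\rho\le\sigma+\ell.$$

A fine cell is *active* if it or its right neighbor meets $\mathcal T$. There are at most $2K$ active cells. All but $n/100$ requests have $r_j\le\ell$, and these end in active cells.

A coarse cell is *heavy* if at least a fraction $\varepsilon_0=1/(400C_Z)$ of its fine cells are active. Otherwise it is *light*. There are at most $2K\ell/(\varepsilon_0\rho)$ heavy cells.

**Few requests end in the active parts of light cells.** If $\sigma<\ell$, light cells have no active part. So assume $\sigma\ge\ell$, which gives $\rho\le2\sigma$.

For a fine cell $I$, let $n_I$ count the requests ending in $I$. Put
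$$c_I=\sum_j\Pr\nolimits_Z(s_j+X_j+Z\in I),$$
where the probability is over a fresh copy of $Z$. Reveal the errors in order of admission. Each request and its start time are chosen before its error is seen. So $n_I-c_I$ is a sum of martingale differences, and $\mathbb E(n_I-c_I)^2\le\mathbb Ec_I$.

Sum over the fine cells that meet $[0,4n/N]$ and apply Cauchy–Schwarz:
$$\mathbb E\sum_I|n_I-c_I|\le\sqrt{n\,\big(4n/(N\ell)+1\big)}=o(n).$$
This controls every collection of these cells at once, even one that depends on the errors.

Each interval $[s_j+X_j,\ s_j+X_j+\sigma]$ meets at most two coarse cells. The sum of $c_I$ over active fine cells inside light cells is therefore at most
$$n\cdot2\varepsilon_0\frac\rho\ell\cdot\frac{C_Z\ell}\sigma\le\frac n{100}.$$
Outside an event of vanishing probability, at most $n/50$ requests end in those cells.

**Conclusion.** All but $3n/100$ requests end in a heavy cell and have $r_j\le\ell$. Let $\mathcal G$ consist of the heavy cells and their right neighbors. The successor of such a request in its slot starts in $\mathcal G$. So all but $6n/100+N$ requests both start and end in $\mathcal G$.

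Lemma E.1 applies with $g\le4q\ell/(\varepsilon_0\rho)\le g_0$, where $g_0=C'h^2/(\gamma\rho)$ and $C'$ depends only on $C_Z$. The value $g_0$ does not depend on $n$ or $N$. Passing to the limit gives
$$\rho(1+wg_0)(1+g_0)\ge c_1,$$
with $c_1>0$ depending only on $V$.

Take $\sigma_0\le\min\{1,c_1/6\}$. One of the three terms $\rho$, $(1+w)\rho g_0$ and $w\rho g_0^2$ is at least $c_1/3$. These cases give, respectively,
$$h\gtrsim1,\qquad h^2\gtrsim\gamma,\qquad h^4\gtrsim\gamma^2\rho/w .$$
The first two imply $h\gtrsim\sqrt\gamma$. In the third, $\rho\ge\max\{\sigma,h\}$ gives both $h\gtrsim(\gamma^2\sigma/w)^{1/4}$ and $h\gtrsim(\gamma^2/w)^{1/3}$. In every case $h\ge c\,\mathcal H$. ∎
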